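# Counting Sources: Transportability of Causal Effects between Populations of Different Hidden Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the transport of causal effects between populations that share their mechanisms but differ in the proportions of hidden categorical confounders. When every confounder shifts, the graphical criterion for $m$-transportability gains nothing from any number of sources. We ask how many sources are enough once the confounders are known to have $r$ states. We consider generic models whose observed variables have sufficiently many values. If $r=2$, two sources suffice to transport every effect to every target, on every semi-Markovian diagram, and one source does not. For larger $r$, the worst-case number is governed by the largest number $d$ of bows entering a node. It lies between $(r/2)^d$ and $2(r/2)^d$ for even $r$, and equals $(r/2)^d$ up to a factor $O(d)$ for odd $r$. These bounds do not depend on the number of confounders. We also give a procedure that produces the transport formula.

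## 1 Introduction

Experiments are seldom run in the population where their conclusions will be used. Pearl and Bareinboim (2011) formalized the resulting problem by marking, in a *selection diagram*, the variables at which a source and a target may differ. Lee and Honavar (2013) and, independently, Bareinboim and Pearl (2013) characterized the effects that can be computed from experiments in $m$ sources and observations in the target. The theory was later extended to limited sets of experiments (Bareinboim and Pearl 2014; Lee, Correa, and Bareinboim 2020).

Lee and Honavar illustrate $m$-transportability with populations that differ only in the proportions of two unmeasured confounders, gender and ethnicity. We call such a difference a *composition shift*. Their example works because each source matches the target exactly in one of the two attributes. Suppose instead that no source matches the target in any attribute. Then every confounded variable carries a selection variable, and every hedge (Shpitser and Pearl 2006) is an ms-hedge. By their Lemma 7, an effect that is not identifiable from the target alone is not $m$-transportable, however large $m$ is. This verdict allows the hidden attributes to have arbitrarily many states, whereas gender and ethnicity have few. It is therefore natural to ask how many sources it takes when the hidden attributes are categorical.

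We answer this question for generic models whose observed variables have enough values. Our contributions are the following. (i) We show that a number of sources that depends only on the number of states $r$ and the bow degree $d$ identifies all mechanisms, up to the names of the hidden states. For binary confounders this number is two, on every diagram. (ii) We obtain a transport formula for every effect, valid for every composition of the target and every way of assigning treatment there. (iii) We prove lower bounds which show that the count is exact for $r=2$, within a factor of two for all even $r$, and of the right exponential order for all $r$.

The closest results treat the shifting attributes as one hidden variable. Shi et al. (2022) justify synthetic controls when there are at least as many donor populations as hidden states. Iglesias-Alonso et al. (2025) transport an effect through a proxy, under a rank condition that also requires one source per hidden state. With $k$ binary confounders, both conditions call for $2^k$ sources, where we need two. These authors need no experiments and no independence among the attributes, and our saving comes from using both. Related work on prediction under latent shift uses designated proxies in fixed diagrams (Alabdulmohsin et al. 2023; Tsai et al. 2024; Rahiminasab et al. 2026). Allman et al. (2015) study generic identifiability of small networks with a finite hidden variable in a single population.

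We borrow two ideas. Recovering hidden states as eigenvectors, and then inverting a mechanism, is classical (Leurgans, Ross, and Abel 1993; Kuroki and Pearl 2014). Recognizing an edge by the operators that can be moved from one of its ends to the other comes from the uniqueness theorem for injective tensor networks (Molnar et al. 2018). That theorem does not apply here, because the value of a parent cannot be varied without changing the tensor of its child. This obstacle is the source of both the difficulty and the number $(r/2)^d$.

## 2 Preliminaries

Let $G$ be an acyclic directed mixed graph on finite-valued variables $V_1,\dots,V_n$, listed in topological order. We identify $V_i$ with $i$ and write $[n]=\{1,\dots,n\}$. Let $E$ be the set of bidirected edges, at most one per pair of nodes. We write $bc$ for the edge between $b$ and $c$, call its ends *siblings*, and write $\partial i$ for the set of bidirected edges at $i$. A *bow into* $c$ is a node that is both a parent and a sibling of $c$. The *bow degree* of $G$ is the largest number of bows into one node.

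Each $e\in E$ stands for a hidden confounder $U_e$ of its two ends, with values in $[r_e]$, where $r_e\ge2$ is known. The confounders are independent. A *composition* is a product distribution $p=\prod_e p_e$. For $F\subseteq E$, let $\mathcal A_F$ be the space of real functions of $u_F$. Thus $\mathcal A_F=\bigotimes_{e\in F}\mathcal A_e$, and $\mathcal A_F$ is a subspace of $\mathcal A_{F'}$ when $F\subseteq F'$. We also regard $p_e$ as the expectation functional on $\mathcal A_e$.

The *mechanism* of node $i$ assigns to each value $v$ of the observed variables the function
$$K_i(v)\in\mathcal A_{\partial i},\qquad K_i(v)(u)=P(v_i\mid pa_i,u_{\partial i}).$$
It depends on $v$ only through $v_i$ and $pa_i$, and $\sum_{v_i}K_i(v)=1$. Put $K_C=\prod_{i\in C}K_i$. The observational and interventional distributions of a population are
$$P\big(v_C\mid do(v_{[n]\setminus C})\big)=\mathbb E_p[K_C(v)],\qquad C\subseteq[n].\tag{1}$$

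The state spaces are *rich* if each $V_i$ has at least $\prod_{e\in\partial i}r_e$ values. They are *balanced* if the three confounders on any triangle of bidirected edges have the same number of states. Balance is automatic if all $r_e$ are equal or if there is no such triangle.

Our parameters range over a product of simplices. A property is *generic* if it holds outside the zero set of a polynomial that does not vanish on the whole product. In particular it then holds almost everywhere. We use one principle repeatedly: the generic rank of a matrix with polynomial entries is at least its rank at any single parameter point.

## 3 Transportability under Composition Shift

We keep the information set of Lee and Honavar (2013): all distributions (1) in each source, and the observational distribution $P^*$ in the target. For disjoint sets $\mathbf X$ and $\mathbf Y$, let $\mathbf Z=An(\mathbf Y)_{G\setminus\mathbf X}$, which includes $\mathbf Y$.

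**Definition 1** (Source Model and Target)**.** A *source model* is a tuple $\theta=(K,p^1,\dots,p^m)$ of mechanisms and $m$ compositions. A *target* for $\theta$ is a pair $(K^*,p^*)$, where $p^*$ is any composition and $K^*_i=K_i$ for $i\in\mathbf Z$. The other mechanisms of the target, including those that assign treatment, are arbitrary.

We write $\mathbb E^j$ for expectation under $p^j$.

**Definition 2** (Transportability at a Model)**.** The effect $P_{\mathbf x}(\mathbf y)$ is *transportable at* $\theta$ if the following holds for every target for $\theta$. Every source model $\theta'$ and target for $\theta'$ that yield the same information also yield the same $P^*_{\mathbf x}(\mathbf y)$.

Neither the target nor the rival $\theta'$ is assumed to be generic or positive.

**Hybrid Populations.** The following example shows how two sources can do the work of many. Let $X_1$ and $X_2$ be bows into $Y$, with binary confounders. Fix $(x_1,x_2)$, and suppose that the mechanism of $Y$ maps measures on the four hidden states injectively to measures on $Y$.

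In source 1, the distributions $P^1_{x_1,x_2}(Y)$ and $P^1_{x_2}(Y\mid x_1)$ generically span the image of all measures $\mu\otimes p^1_2$. In source 2, the distributions $P^2_{x_1,x_2}(Y)$ and $P^2_{x_1}(Y\mid x_2)$ span the image of all measures $p^2_1\otimes\nu$. These two planes share exactly one probability distribution. It is the effect in the hybrid population $p^2_1\otimes p^1_2$, which nobody sampled. The other hybrid is found in the same way, and the two sources and two hybrids span all compositions.

Each bow thus offers two views of its confounder, since the parent may either be set or be seen to take the same value. This suggests the following quantity.

**Definition 3** (Box Cover)**.** A *box* in $[r]^d$ is a product of $d$ sets of size one or two. We write $\sigma(r,d)$ for the least number of boxes that cover $[r]^d$, with $\sigma(r,0)=1$.

For even $r$ we have $\sigma(r,d)=(r/2)^d$.

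**Theorem 1** (Composition Shift Theorem)**.** *Let $G$ have bow degree at most $d$, where $d\ge1$. Let the state spaces be rich, with $r_e\le r$ for all $e$. Suppose that either*

*(a) $m\ge r\,(2\sigma(r,d)-1)$, or*

*(b) the state spaces are balanced and $m\ge r\,\sigma(r,d-1)$.*

*Then every causal effect is transportable at a generic source model. In particular, two sources suffice on every diagram with binary confounders.*

The example of Lee and Honavar is $T\to B\to D$ with $T\leftrightarrow B$ and $T\leftrightarrow D$. It has bow degree one and no bidirected triangle. With rich state spaces it therefore suffices to have as many sources as the larger of the two attributes has states, even if no source matches the target in either.

Theorem 1 is proved in Sections 4 and 5. Note that $\sigma(r,d-1)\le\sigma(r,d)\le\lceil r/2\rceil\sigma(r,d-1)$. Hence either hypothesis gives
$$m\ \ge\ r\,\sigma(r,d-1)\ \ge\ \max\{r,\ \sigma(r,d)+1\}.\tag{2}$$

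## 4 Identifying the Mechanisms

We first list some rank conditions and show that they are generic. We then show that they determine the source model.

### 4.1 Analysis of Probes

Fix nodes $a\le c$ and an assignment $w$ to the nodes in $[a-1]$. Let $F$ be the set of bidirected edges that join $c$ to $[a-1]$. If $a$ and $c$ are siblings, let $e=ac$.

**Definition 4** (Probe)**.** A *variant* of $w$ is an assignment $w'$ to $[a-1]$ that agrees with $w$ on the parents of $c$. A *probe* for $(a,c,w)$ consists of a source $j$, a set $C\subseteq[a-1]$, and a variant $w'$. It defines the functional
$$\pi(h)=\mathbb E^j[K_C(w')\,h],\qquad h\in\mathcal A_F .$$
The probe is *empty* if $C=\emptyset$.

Since $U_e$ does not enter $K_C$, we have $\mathbb E^j[K_C(w')f]=(p^j_e\otimes\pi)(f)$ for $f\in\mathcal A_e\otimes\mathcal A_F$.

**Definition 5** (Regular Model)**.** A source model is *regular* if R1 holds, R2 holds for all $(a,c,w)$, and R3 and R4 hold for all $(a,c,w)$ in which $a$ and $c$ are siblings.

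- **R1.** Every $p^j$ is positive. For $j\ne k$, the ratio $p^j(u)/p^k(u)$ takes distinct values at distinct $u$. For every $i$ and $pa_i$, the functions $K_i(v)$ span $\mathcal A_{\partial i}$ as $v_i$ varies.
- **R2.** The probes from sources $1,\dots,m-1$ span the dual of $\mathcal A_F$.
- **R3.** The $p^j_e$ span the dual of $\mathcal A_e$. If $a$ is a parent of $c$, then the functionals $p^j_e\otimes\pi$, with $\pi$ a probe from source $j$, span the dual of $\mathcal A_e\otimes\mathcal A_F$.
- **R4.** At least one of the following holds.

  (a) If $f\in\mathcal A_e\otimes\mathcal A_F$ satisfies $\mathbb E^j[K_C(w')f]=\mathbb E^j[K_C(w')]\,\mathbb E^j[f]$ for all probes, then $f\in\mathcal A_e$.

  (b) Let $O$ be a linear operator on $\mathcal A_e\otimes\mathcal A_F$. Suppose that for every variant $w'$ there is a linear operator $O'$ on $\mathcal A_{\partial a}$ such that
  $$\mathbb E^j[K_C(w')\,(Of)\,g]=\mathbb E^j[K_C(w')\,f\,(O'g)]\tag{3}$$
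  for all $j$, $C\subseteq[a-1]$, $f\in\mathcal A_e\otimes\mathcal A_F$ and $g\in\mathcal A_{\partial a}$. Then $O1\in\mathcal A_e$.

There are finitely many conditions, so each may be verified at a different parameter point. In the next three lemmas, the diagram and state spaces are as in Theorem 1.

**Test Models.** Let $b<a$ be a sibling of $c$. If $b$ is a parent of $c$, put $K_b(v)=u_{bc}/r$ when $v_b=w_b$, and give the remaining probability to another value of $V_b$. If $b$ is not a parent of $c$, put $K_b(v)=\mathbf 1[v_b=u_{bc}]$, identifying $[r_{bc}]$ with a set of values of $V_b$.

Let $\beta$ be a box in the joint state space of those edges of $F$ that belong to bows into $c$. We say that source $j$ *carries* $\beta$ if $p^j$ is uniform on $\beta$ and uniform on the other edges of $F$. On a set of at most two states, $1$ and $u_{bc}/r$ span all functions. For a sibling that is not a parent, the variants supply all indicator functions. Taking products gives:

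$(\ast)$ If source $j$ carries a box, then the functions $K_C(w')$, with $C$ a set of siblings of $c$, span all functions on the support of $p^j_F$.

**Lemma 1.** *If (2) holds, then R1, R2 and R3 are generic.*

*Proof.* The ratio condition for $u\ne u'$ says that $p^j(u)p^k(u')-p^j(u')p^k(u)\ne0$. This holds at suitable point masses. By richness, we may let $V_i$ be a copy of $U_{\partial i}$, and then the $K_i(v)$ span. So R1 is generic.

For R2, take a test model in which the first $\sigma(r,d)\le m-1$ sources carry the boxes of a cover. By $(\ast)$, the span of their probes contains every point evaluation.

The first part of R3 is generic because $m\ge r$. If $a$ is a bow into $c$, then at most $d-1$ edges of $F$ belong to bows into $c$, so $\sigma(r,d-1)$ boxes suffice for a cover. For each $s\in[r_e]$ and each box of this cover, let one source carry the box and have $p^j_e$ concentrated at $s$. Again the span contains every point evaluation. $\square$

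**Lemma 2.** *Under hypothesis (a) of Theorem 1, R4(a) is generic.*

*Proof.* The equations in R4(a) form a linear system in $f$, which every element of $\mathcal A_e$ solves. It suffices to find one parameter point with no other solutions.

Any two points lie in a common box. We can therefore enlarge a cover to at most $2\sigma(r,d)-1$ boxes such that a function constant on each of them is constant. For each $s\in[r_e]$ and each of these boxes, let one source of a test model carry the box and have $p^j_e$ concentrated at $s$.

By $(\ast)$, a solution $f$ is uncorrelated with every function on the support of such a source. Hence it is constant there. It follows that $f(s,\cdot)$ is constant for every $s$. $\square$

**Lemma 3.** *Under hypothesis (b) of Theorem 1, R4(b) is generic.*

*Proof.* Split the siblings of $c$ in $[a-1]$ into the set $B_1$ of those that are also siblings of $a$, and the set $B_2$ of the others. Let $F'$ consist of $e$ and the edges $ba$ with $b\in B_1$.

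In (3), keep only the equations with $C\subseteq B_1\cup B_2$, with $g\in\mathcal A_{F'}$, and with $w'=w$ on $B_1$. The confounders on $\partial a\setminus F'$ now occur only in $O'g$. Averaging them out turns $O'$ into an operator $O_{j,w'}$ on $\mathcal A_{F'}$. We obtain a homogeneous linear system in the unknowns $O$ and $O_{j,w'}$.

When all $p^j_e$ are positive, this system has the solutions
$$O=L\otimes\mathrm{id},\qquad O_{j,w'}=L_j\otimes\mathrm{id},$$
where $L$ is any operator on $\mathcal A_e$ and $L_j$ is its adjoint with respect to $p^j_e$. They satisfy $O1\in\mathcal A_e$ and form a space of dimension $r_e^2$. So it suffices to find one parameter point at which the solution space has dimension at most $r_e^2$.

Treat $B_2$ as in a test model. On the edges from $c$ to $B_2$, let the first $\sigma(r,d)$ sources carry the boxes of a cover, and let the remaining sources be uniform. By (2), source $m$ is among the latter. For $b\in B_1$, balance gives $r_{ba}=r_{bc}$, and we put $K_b(v)=\mathbf 1[u_{ba}=u_{bc}]$ when $v_b=w_b$. Let $p^j_e$ and $p^j_{ba}$ be uniform, and let $p^j_{bc}(s)$ be proportional to $1+\mathbf 1[s=j]$.

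Write $\mathcal A_e\otimes\mathcal A_F=\mathcal H_1\otimes\mathcal H_2$, where $\mathcal H_2$ collects the edges from $c$ to $B_2$. Identify $\mathcal A_{F'}$ with $\mathcal H_1$ by matching $ba$ with $bc$. The pairing $\langle f,g\rangle_j=\mathbb E^j[K_{B_1}(w)fg]$ of $\mathcal H_1$ with $\mathcal A_{F'}$ then becomes an inner product on $\mathcal H_1$.

Let $R^j_b$ act on the factor $\mathcal A_{bc}$ by $h\mapsto\mathbb E^j[h]/p^j_{bc}$, and put $R^j_S=\prod_{b\in S}R^j_b$. For $C=(B_1\setminus S)\cup C_2$ with $S\subseteq B_1$ and $C_2\subseteq B_2$, a check on each tensor factor gives
$$\mathbb E^j[K_C(w')fg]=\langle(R^j_S\otimes\ell)f,\ g\rangle_j,\qquad \ell(h)=\mathbb E^j[K_{C_2}(w')h].$$
Writing $Q$ for the adjoint of $O_{j,w'}$, the system becomes
$$(R^j_S\otimes\ell)\,O=Q\,(R^j_S\otimes\ell).$$

First take $S=\emptyset$. Using a basis of $\mathcal H_1$, write $O$ as a matrix of operators $O_{st}$ on $\mathcal H_2$. Then $\ell\, O_{st}=Q_{st}\,\ell$, where the scalar $Q_{st}$ depends on $(j,w')$ but not on $C_2$. So every nonzero combination of the functionals $\ell$ belonging to one pair $(j,w')$ is a left eigenvector of $O_{st}$.

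Every point evaluation is such a combination: choose $j$ so that its box contains the bow coordinates of the point, and choose $w'$ to match the other coordinates. Hence $O_{st}$ is diagonal. The uniform expectation of source $m$ is also a left eigenvector, so $O_{st}$ is scalar. Thus $O=O_1\otimes\mathrm{id}$, and taking $C_2=\emptyset$ shows that every $Q$ equals $O_1$.

Now take $S=\{b\}$. Then $O_1$ commutes with every $R^j_b$. For $j\le r_{bc}$, the vectors $p^j_{bc}$ form a basis. So do the vectors $1/p^j_{bc}$, which are proportional to $1-\frac12\mathbf 1[s=j]$. The product $R^j_bR^k_b$ is a positive multiple of $h\mapsto\mathbb E^k[h]/p^j_{bc}$, so these products span all operators on $\mathcal A_{bc}$. Therefore $O_1=L\otimes\mathrm{id}$ for an operator $L$ on $\mathcal A_e$, and $L$ determines the whole solution. $\square$

### 4.2 Comparing Two Models

Let $\theta$ be regular, and let $\theta'$ be any source model with the same distributions (1). We write $K'$, $p'^j$, $\mathbb E'^j$ and $\pi'$ for the mechanisms, compositions, expectations and probe functionals of $\theta'$. We compare the two models from the last node to the first.

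**Definition 6** (Linked and Matched)**.** The models are *linked after* $a$ if, for every $c>a$ and every assignment $w$ to $[a]$, there is an invertible operator $\Phi^w_c$ on $\mathcal A_{\partial c}$ with
$$K'_c(v)=\Phi^w_cK_c(v)\quad\text{for all } v \text{ that extend } w.$$
They are *matched after* $a$ if, in addition, $\Phi^w_c$ has the form $\mathrm{id}\otimes\bar\Phi$, where the identity acts on the edges that join $c$ to nodes after $a$.

By R1, the operator $\Phi^w_c$ is unique and depends on $w$ only through the parents of $c$. Summing over $v_c$ gives $\Phi^w_c1=1$.

**Lemma 4.** *Suppose the models are linked after $a$. Then for all $j$, all assignments $w$ to $[a]$, all $C\subseteq[a]$ and all $f_c\in\mathcal A_{\partial c}$,*
$$\mathbb E^j\Big[K_C(w)\prod_{c>a}f_c\Big]=\mathbb E'^j\Big[K'_C(w)\prod_{c>a}\Phi^w_cf_c\Big].\tag{4}$$

*Proof.* For $f_c=K_c(v)$, this is the equality of (1) for the set $C\cup\{a+1,\dots,n\}$. The value $v_n$ enters only $K_n(v)$, and both sides are linear in that factor. By R1 we may replace it by any $f_n$. Now $v_{n-1}$ enters only $K_{n-1}(v)$, and we continue down to $a+1$. $\square$

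When we apply (4), any $f_c$ that is not mentioned is taken to be $1$.

**Linking the Next Node.** The operators $\Phi_c$ may a priori depend on the value of $V_a$. The experiments that intervene on $V_a$ rule this out.

**Lemma 5.** *If the models are matched after $a\ge1$, then they are linked after $a-1$, with the same operators for $c>a$.*

*Proof.* Write an assignment to $[a]$ as $(w,t)$, where $t$ is the value of $V_a$. Let $c>a$. We first show that $\Phi^{w,t}_c$ does not depend on $t$. This is clear unless $a$ is a parent of $c$, so assume that it is.

Let $\mathcal A$ be the space of functions of the confounders that join $c$ to $[a]$. The operator $\Phi^{w,t}_c$ preserves $\mathcal A$ and is determined by its restriction to $\mathcal A$. For $f\in\mathcal A$ and a probe $(j,C,w')$ for $(a,c,w)$, identity (4) at $(w',t)$ gives
$$\mathbb E^j\big[K_C(w')\,(\Phi^{w,t}_c)^{-1}f\big]=\mathbb E'^j[K'_C(w')\,f].$$
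The right side does not involve $t$. The functionals $\mathbb E^j[K_C(w')\,\cdot\,]$ span the dual of $\mathcal A$, by R3 if $a$ and $c$ are siblings and by R2 otherwise. So $\Phi^{w,t}_c$ does not depend on $t$, and we call it $\Phi^w_c$.

It remains to construct $\Phi^w_a$. Let $N$ be the set of edges from $a$ to later siblings. Take a state $s$ of $U_N$ and a probe $(j,C,w')$ for $(a,a,w)$, with functional $\pi$. Apply (4) at $(w',t)$ to the set $C\cup\{a\}$, with $f_c=\mathbf 1[u_{ac}=s_{ac}]$ for the later siblings $c$.

The left side is $p^j_N(s)\,\pi\big(K_a(w,t)(s,\cdot)\big)$. The right side is a linear functional of $K'_a(w,t)$, whose coefficients do not depend on $t$ by the first part of the proof. By positivity and R2, there is therefore a linear operator $\Psi$ with $K_a(w,t)=\Psi K'_a(w,t)$ for all $t$. By R1, $\Psi$ is onto and hence invertible. Put $\Phi^w_a=\Psi^{-1}$. $\square$

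For the next two lemmas the models are matched after $a$. By Lemma 5, we may use (4) with $a-1$ in place of $a$, and $w$ now denotes an assignment to $[a-1]$.

**Isolating a Confounder.**

**Lemma 6.** *If $c>a$ and $e=ac\in E$, then $\Phi^w_c$ maps $\mathcal A_e$ onto itself. Its restriction $\Gamma_e$ to $\mathcal A_e$ does not depend on $w$.*

*Proof.* Let $h\in\mathcal A_e$ and $f_0=(\Phi^w_c)^{-1}h$. Then $f_0\in\mathcal A_e\otimes\mathcal A_F$, since $\Phi^w_c$ preserves this space.

Suppose R4(a) holds. In $\theta'$, the function $h$ is independent of $K'_C(w')$ for every $C\subseteq[a-1]$. By (4), $f_0$ satisfies the equations of R4(a). Hence $f_0\in\mathcal A_e$.

Suppose R4(b) holds. Define
$$Of=(\Phi^w_c)^{-1}\big(h\cdot\Phi^w_cf\big),\qquad O'g=(\Phi^{w'}_a)^{-1}\big(h\cdot\Phi^{w'}_ag\big).$$
By (4), both sides of (3) equal $\mathbb E'^j[K'_C(w')\,h\,(\Phi^w_cf)(\Phi^{w'}_ag)]$. Hence $f_0=O1\in\mathcal A_e$.

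In both cases $(\Phi^w_c)^{-1}$ maps $\mathcal A_e$ into itself, and therefore onto itself. Finally, (4) gives $\mathbb E^j[f_0]=\mathbb E'^j[h]$ for all $j$. By R3, these equations determine $f_0$ without reference to $w$. $\square$

**Naming the Hidden States.** We need a fact from linear algebra.

**Proposition 1.** *Let $\Phi$ be an invertible operator on $\mathcal A_N\otimes\mathcal A_F$, and let $\pi_1,\dots,\pi_q$ be a basis of the dual of $\mathcal A_F$. Suppose that $(\mathrm{id}\otimes\pi'_i)\Phi=T_i\otimes\pi_i$ for functionals $\pi'_i$ and invertible operators $T_i$. Then the $\pi'_i$ form a basis. If every $T_i$ is the identity, then $\Phi=\mathrm{id}\otimes\bar\Phi$ for some $\bar\Phi$.*

*Proof.* If all $\pi'_i$ annihilate $h$, then all $\mathrm{id}\otimes\pi_i$ annihilate $\Phi^{-1}(1\otimes h)$, so $h=0$. For the second claim, define $\bar\Phi$ by $\pi'_i\bar\Phi=\pi_i$. Then $\Phi$ and $\mathrm{id}\otimes\bar\Phi$ agree after composition with every $\mathrm{id}\otimes\pi'_i$. $\square$

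**Lemma 7.** *After a relabeling of the hidden states of $\theta'$, the models are matched after $a-1$.*

*Proof.* Let $N$ and $F$ be the sets of edges from $a$ to later and earlier siblings, respectively. If $N=\emptyset$, Lemma 5 suffices. Otherwise put $\Gamma=\bigotimes_{e\in N}\Gamma_e$. Let $\Delta_j$ and $\Delta'_j$ be the diagonal matrices of $p^j_N$ and $p'^j_N$.

Take a probe $(j,C,w')$ for $(a,a,w)$. By (4), Lemma 6 and linearity,
$$\mathbb E^j[K_C(w')\,g\,f]=\mathbb E'^j[K'_C(w')\,(\Phi^w_ag)\,(\Gamma f)]$$
for all $g\in\mathcal A_{\partial a}$ and $f\in\mathcal A_N$. In matrix form this reads
$$\Delta_j\otimes\pi=\Gamma^{\top}\Delta'_j\,(\mathrm{id}\otimes\pi')\,\Phi^w_a .$$
For an empty probe the left side maps onto $\mathcal A_N$, so $\Delta'_j$ is invertible. Therefore
$$(\mathrm{id}\otimes\pi')\,\Phi^w_a=T_j\otimes\pi,\qquad T_j=(\Gamma^{\top}\Delta'_j)^{-1}\Delta_j.\tag{5}$$

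By R2, choose a basis of probes $\pi_i$ from sources $j(i)<m$. By Proposition 1, the $\pi'_i$ are also a basis. Expand the empty probe of source $m$ in the two models as $\sum\alpha_i\pi_i$ and $\sum\alpha'_i\pi'_i$. Comparing coefficients in (5) gives $\alpha_iT_m=\alpha'_iT_{j(i)}$.

Some $\alpha_i$ is nonzero, so $T_m=\lambda T_j$ for some $j<m$ and some scalar $\lambda$. This rearranges to
$$(\Delta_m\Delta_j^{-1})\,\Gamma^{\top}=\Gamma^{\top}\,\lambda\Delta'_m(\Delta'_j)^{-1}.$$
The columns of $\Gamma^\top$ are thus eigenvectors of $\Delta_m\Delta_j^{-1}$. By R1 and the product form of the compositions, this diagonal matrix has distinct entries. Hence every row of $\Gamma$ has exactly one nonzero entry. Since $\Gamma$ is invertible and $\Gamma1=1$, it is a permutation matrix. Its restriction $\Gamma_e$ is then an algebra automorphism of $\mathcal A_e$, that is, a permutation of $[r_e]$.

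Relabel the states of each $U_e$, $e\in N$, in $\theta'$ so that $\Gamma_e=\mathrm{id}$. The models remain matched after $a$. Now (4) gives $p'^j_e=p^j_e$ for $e\in N$, so $T_j=\mathrm{id}$ for all $j$. By (5) and Proposition 1, $\Phi^w_a=\mathrm{id}\otimes\bar\Phi$ for every $w$, as required. In particular $\Phi^w_a$ fixes every element of $\mathcal A_N$.

Finally, let $e=ac\in N$. Let $f$ be a function of the confounders that join $c$ to $[a]$, and let $\pi$ be a probe for $(a,c,w)$. Apply (4) with $f_a=\mathbf 1[u_e=s]$ and $f_c=f$, and cancel $p^j_e(s)$. This gives
$$\pi\big(f(s,\cdot)\big)=\pi'\big((\Phi^w_cf)(s,\cdot)\big)\quad\text{for all } s.$$
By R2 and Proposition 1, $\Phi^w_c$ acts as the identity on the factor $\mathcal A_e$ as well. $\square$

These lemmas combine to give our identification result.

**Theorem 2.** *A regular source model is determined by its distributions (1) among all source models, up to a permutation of the states of each confounder. Under the hypotheses of Theorem 1, a generic source model is regular.*

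*Proof.* The two models are vacuously matched after $n$. By Lemma 7 and induction, they are matched after $0$ once $\theta'$ is relabeled. Each $\Phi_c$ is then a scalar that fixes $1$, so $K'=K$. Identity (4) gives $p'^j=p^j$. The second statement follows from Lemmas 1–3. $\square$

## 5 Algorithm and the Number of Sources

The procedure **csID** in Figure 1 fits the sources, reads the composition of the target from $P^*$, and recombines. Line 1 is a feasibility problem in polynomial equations and inequalities, and we claim no bound on its running time. The other lines are linear algebra and summation.

> **Function csID**$(\mathbf y,\mathbf x,\text{source experiments},P^*,G)$
>
> 1. Find any source model, with mechanisms $\hat K$, that reproduces the source experiments.
> 2. For each edge $e$ that meets $\mathbf Z$, choose an end $i\in\mathbf Z$. For each $s\in[r_e]$ and each $pa_i$, solve $\sum_{v_i}h_{e,s}(v_i,pa_i)\,\hat K_i(v)=\mathbf 1[u_e=s]$ for the numbers $h_{e,s}(v_i,pa_i)$.
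> 3. Set $\hat p_e(s)=\sum_{v_i,pa_i}h_{e,s}(v_i,pa_i)\,P^*(v_i,pa_i)$.
> 4. Return $\sum_{\mathbf z\setminus\mathbf y}\mathbb E_{\hat p}\big[\hat K_{\mathbf Z}(\mathbf z,\mathbf x)\big]$.

Figure 1: Transport under composition shift.

**Theorem 3** (Soundness)**.** *If $\theta$ is regular, then **csID** returns $P^*_{\mathbf x}(\mathbf y)$ for every target.*

*Proof.* By Theorem 2 we may relabel the hidden states so that $\hat K=K$. The equations in line 2 are solvable by R1. For $i\in\mathbf Z$,
$$P^*(v_i,pa_i)=\sum_{u_{\partial i}}K_i(v)(u_{\partial i})\,P^*(pa_i,u_{\partial i}).$$
So line 3 yields $\hat p_e=p^*_e$. Line 4 is formula (1) for the intervention on $\mathbf X$ in the target, summed over all variables outside $\mathbf X\cup\mathbf Y$. $\square$

*Proof of Theorem 1.* A generic $\theta$ is regular. Any $\theta'$ with the same source experiments is a relabeling of $\theta$, so it is regular too. By Theorem 3, the same run of **csID** returns the effect in both targets. $\square$

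The sources need not all serve the same part of the diagram. A *district* is a connected component of the bidirected edges.

**Corollary 1.** *Theorem 1 remains true if each district that meets $\mathbf Z$ has its own group of $m$ sources, which share the mechanisms of that district and are arbitrary elsewhere.*

*Proof.* For $C$ inside a district, (1) involves only the mechanisms of that district. Fix the values of the variables outside it, and apply Theorem 2 to the induced subgraph. The relabelings obtained for different outside values coincide, because a generic $p^j_e$ has distinct entries. The rest of the proof of Theorem 3 is unchanged. $\square$

We now show that the number of sources cannot be much reduced.

**Lemma 8.** *Let $G$ consist of $d$ bows $X_1,\dots,X_d$ into $Y$, with $r$-state confounders and rich state spaces. If $m2^d\le r^d-2$, then $P_{\mathbf x}(y)$ is not transportable at a generic source model. The failure occurs for almost every target composition, even if the target shares all mechanisms.*

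*Proof.* Put $\kappa_i=K_{X_i}(x_i)$. The source experiments depend on the mechanism of $Y$ at $\mathbf x$ only through its integrals against the measures $p^j\prod_{i\in C}\kappa_i$, where $C\subseteq[d]$. These span a subspace $W\subseteq\mathbb R^{r^d}$ of codimension at least two.

Let $\Lambda$ be multiplication by $\prod_i\kappa_i$. Generically its diagonal entries are positive and distinct, and it maps product vectors bijectively to product vectors. The target's observations add only the measure $\Lambda p^*$.

We claim that $p^*$ and $\Lambda p^*$ are linearly independent modulo $W$ for generic $p^*$. Otherwise the relevant minors vanish identically, so $p$ and $\Lambda p$ are dependent modulo $W$ for every product vector $p$. Product vectors span $\mathbb R^{r^d}$, so we can choose a positive one with $\Lambda^kp\notin W$ for $0\le k<r^d$. By induction, all these vectors lie in $W+\mathbb Rp$. By the Vandermonde determinant they span $\mathbb R^{r^d}$, which contradicts the codimension of $W$.

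Hence there is a function $\delta$ that integrates to zero against $W$ and $\Lambda p^*$, but not against $p^*$. Add $\varepsilon\delta$ to $K_Y(\mathbf x,y)$, and subtract it from $K_Y(\mathbf x,y')$ for some $y'\ne y$. For small $\varepsilon$ this is a valid mechanism. The information is unchanged, while $P^*_{\mathbf x}(y)$ changes. $\square$

**Lemma 9.** *Let $G$ be a single bow $X$ into $Y$, with a binary confounder, three values of $X$ and two values of $Y$. If $m=1$, then $P_x(y)$ is not transportable at a generic source model.*

*Proof.* Let $\xi$ be a function of the confounder with mean zero and variance one in the source. Write
$$K_X(x)=\alpha_x+\beta_x\xi,\qquad K_Y(x,y)=\gamma_{xy}+\eta_{xy}\xi .$$
The source distributions depend only on $\alpha_x$, $\gamma_{xy}$ and $\beta_x\eta_{xy}$.

A positive target is an arbitrary positive joint law of $X$ and the confounder. Describe it by $q_x=P^*(x)$ and $\mu_x=\mathbb E^*[\xi\mid x]$. Then
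$$P^*(y\mid x)=\gamma_{xy}+\eta_{xy}\mu_x,\qquad P^*_x(y)=\gamma_{xy}+\eta_{xy}\sum_{x'}q_{x'}\mu_{x'}.$$

By symmetry it is enough to treat the value $x=1$. Put $t=(1,\ 1+\varepsilon\beta_3,\ 1-\varepsilon\beta_2)$, and replace $\beta_x,\mu_x,\eta_{xy}$ by $t_x\beta_x,\ t_x\mu_x,\ \eta_{xy}/t_x$. Since $\sum_xt_x\beta_x=0$, this gives a valid source model and target for small $\varepsilon$. The information is unchanged. The effect $P^*_1(y)$ changes by $\varepsilon\eta_{1y}(q_2\mu_2\beta_3-q_3\mu_3\beta_2)$, which is generically nonzero. $\square$

Let $M(r,d)$ be the least $m$ for which every effect is transportable at a generic source model, on all diagrams of bow degree at most $d$ with $r$-state confounders and rich state spaces.

**Theorem 4** (Number of Sources)**.** *Let $d\ge1$. Then $M(2,d)=2$. For even $r$,*
$$(r/2)^d\le M(r,d)\le2\,(r/2)^d .$$
*For every $r\ge2$,*
$$(r/2)^d-2^{-d}\le M(r,d)\le2\,\big(1+(d-1)\ln2\big)\,(r/2)^d .$$

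*Proof.* Lemma 8 gives $M(r,d)\ge(r^d-1)/2^d$, which rounds up to $(r/2)^d$ for even $r$. Lemma 9 gives $M(2,d)\ge2$.

Theorem 1(b) gives $M(r,d)\le r\,\sigma(r,d-1)$, which equals $2(r/2)^d$ for even $r$. For general $r$ we use a theorem of Lovász (1975): for sets of size at most $k$, the covering number is at most $1+\ln k$ times the fractional covering number. Equal weights on the boxes with all sides of size two give a fractional cover of $[r]^{d-1}$ of total weight $(r/2)^{d-1}$. Hence $\sigma(r,d-1)\le(1+(d-1)\ln2)(r/2)^{d-1}$. $\square$

## 6 Conclusion

We asked how many sources are needed to transport causal effects between populations that differ in their hidden composition. For generic models with rich state spaces, the worst-case answer does not depend on the size of the diagram or on the number of confounders. Two sources suffice when the confounders are binary. From three states onward, the number grows exponentially in the bow degree, with base $r/2$. The effects obtained include those that are blocked by an ms-hedge, which no derivation in *do*-calculus reaches from the selection diagram.

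Several questions remain. We have not closed the factor of two for even $r\ge4$, nor determined the number of sources for an individual diagram. Lemma 9 lets the target assign treatment in its own way, and we do not know whether one source suffices for binary confounders when the target shares every mechanism. Our genericity conditions require the sources to differ from one another in every confounder. Allowing some confounders to be stable and of unrestricted size would give a common generalization of Theorem 1 and the criterion of Lee and Honavar.
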